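# Higher-Order Bounds on the Expectation of a Convex Function for Regular Densities on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a distribution on a convex body $K\subset\mathbb R^d$ whose density lies between two positive multiples of a power of a concave function. Any density bounded away from zero and infinity on $K$ qualifies. We show that every distribution on $K$ sharing the moments of $P$ up to total degree $n$ lies, in the convex order, between the dilations of $P$ about its mean by $\rho$ and $1/\rho$, where $1-\rho=O(n^{-2})$. The constant is polynomial in the dimension, the power and the ratio of the two multiples, and does not depend on the shape of $K$. Hence any moment-matching set of scenarios in $K$, slightly contracted or expanded, bounds the expectation of every convex function from below or above. The order $n^{-2}$ is optimal for each such $P$.

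*Key words:* stochastic programming approximations; generalized moment problems; convex order; scenario generation

*MSC2020 subject classification:* Primary: 90C15; secondary: 60E15, 41A55

## 1. Introduction.

This paper determines the rate at which finitely many moments of a regular density on a convex body fix the expectations of all convex functions. The resulting bounds allow dependent components and require no smoothness of the function or of the support.

The first-order bounds of Jensen and of Edmundson and Madansky (EM) [21] replace a distribution by a smaller or larger one in the convex order. The replacement does not depend on the integrand, so it can be used inside an optimization model. Edirisinghe [9] obtained a second-order lower bound of this kind on simplices and hyperrectangles. Dokov and Morton [7] strengthened it, for independent components, by minimizing over a list of distributions, and pointed out that their bound need not solve the underlying generalized moment problem (GMP). They also developed upper bounds from higher moments [6]. Hürlimann [15] treats univariate extremal distributions, and Maggioni and Spinelli [22] survey the area. This work raises a common question: how close do moment bounds come to the true value, on a general support, as the order grows?

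The same question arises in scenario generation. It is common to choose scenarios that reproduce some moments of the data [14], but such scenarios in general give neither a lower nor an upper bound. Distributions with equal low-order moments can lead to different decisions [13], and on unbounded supports even all the moments may not help [4]. On an interval, $n$ moments determine the expectation of a Lipschitz function only to order $1/n$ [19].

We show that for a regular density (defined in §2), matching $n$ moments is as good as a comparison in the convex order, up to a dilation by $1\pm O(n^{-2})$. This one statement gives a higher-order Jensen bound and a companion upper bound. It brackets the values of the lower and upper GMPs, and it turns any moment-matching scenario set into a certificate.

The closest results we know are in numerical integration. Errors of order $n^{-2}$ for univariate convex functions are classical, through one-sided approximation [11] and for Gaussian rules [10]. Katscher et al. [17] found the optimal order for convex functions on a cube. Kuperberg [20] showed that the nodes of a positive cubature rule on a simple polytope form a fine net. Dai and Prymak [5], building on Dubiner [8], constructed localized polynomials on arbitrary convex bodies, and we use a version of their metric. These works give error estimates or covering statements. To our knowledge, a convex-order comparison for all moment-matching distributions on a general convex body is new.

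The proof has two ingredients. The first is an inequality showing that a small dilation absorbs any centered noise that is small in the Dubiner metric. It comes from an extension of Archimedes' theorem on the sphere to all symmetric convex bodies. The second is a polynomial partition of unity that couples any two distributions with the same moments.

Section 2 describes the moment class and its geometry. The main theorem is stated in §3 and derived there from the two ingredients, which are proved in §§4 and 5. Section 6 treats optimality and stochastic programs, and §7 is a summary.

## 2. The moment class and its geometry.

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. For a distribution $P$ on $K$, let $\mathcal P_n$ be the set of distributions on $K$ with the same moments as $P$ up to total degree $n$. The two GMPs are
$$\inf_{Q\in\mathcal P_n}E^Qf(\xi)\qquad\text{and}\qquad\sup_{Q\in\mathcal P_n}E^Qf(\xi).\tag{1}$$

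For compactly supported distributions, or random vectors, write $Q\preceq Q'$ if $E^Qf\le E^{Q'}f$ for every convex $f:\mathbb R^d\to\mathbb R$. By mollification it suffices to test smooth $f$. By monotone convergence the inequality then holds for lower semicontinuous convex $f$ with values in $(-\infty,\infty]$. If $\xi\sim Q$ has mean $\mu$, let $Q^\lambda$ be the law of $\mu+\lambda(\xi-\mu)$.

The second-order bound can be read as a statement about dilations. On $[a,b]$, with mean $\mu$ and variance $v>0$, Edirisinghe's distribution is supported on $\mu-v/(b-\mu)$ and $\mu+v/(\mu-a)$; see [7, Corollary 3.1]. This is exactly the EM distribution dilated by $\rho=v/((b-\mu)(\mu-a))$. Consequently $P^\rho\preceq Q\preceq P^{1/\rho}$ for all $Q\in\mathcal P_2$. We seek this relation in all dimensions and orders, with $\rho\to1$.

**Definition 2.1.** Let $N\ge d$ be an integer and let $M\ge1$. We call $P$ *$(N,M)$-regular* on $K$ if $dP=h\,dP_0$, where

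- $P_0$ is a distribution on $K$ with density proportional to $g^{N-d}$, for some concave $g\ge0$ that is positive in the interior of $K$; and
- $\sup h\le M\inf h$.

The uniform distribution is $(d,1)$-regular. A density bounded away from zero and infinity on $K$, such as a truncated normal, is $(d,M)$-regular for some $M$. By the Brunn–Minkowski inequality, a full-dimensional linear image of $N$ independent uniform variables is $(N,1)$-regular.

Until §6, $P$ is $(N,M)$-regular and we translate so that its mean is $0$. We write $m$ for the mean of $P_0$ and $E_0$ for expectation when $X\sim P_0$.

Let $\mathcal L$ be the compact set of affine functions $\ell$ with $\ell\ge0$ on $K$ and $\max_K\ell=1$. Define a metric on $K$, and its balls, by
$$D(x,y)=\max_{\ell\in\mathcal L}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\le1,\qquad B(x,s)=\{y\in K:D(x,y)\le s\}.$$
Because $(\sqrt a-\sqrt b)^2$ is jointly convex, so is $D^2$. In particular, balls are convex, and
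$$D(x,x+a(y-x))\le\sqrt a\,D(x,y)\qquad(0\le a\le1).\tag{2}$$
We also note that
$$|\nabla\ell\cdot(y-x)|\le2s\sqrt{\ell(x)}+s^2\qquad(y\in B(x,s),\ \ell\in\mathcal L).\tag{3}$$

**Lemma 2.1.**

(a) *If $X\sim P_0$, $k\in K$ and $0<a\le1$, then the law of $aX+(1-a)k$ is at most $a^{-N}P_0$.*

(b) *$\ell(m)\ge1/(N+1)$ for all $\ell\in\mathcal L$.*

(c) *$P(B(y,ts))\le Mt^{2N}P(B(y,s))$ for $y\in K$, $s>0$ and $t\ge1$. In particular, balls have positive measure.*

*Proof.* Part (a) follows from a change of variables and $g(ax+(1-a)k)\ge ag(x)$. Taking $k$ with $\ell(k)=1$ gives $a\ell(m)+1-a\le a^{-N}\ell(m)$, and letting $a\uparrow1$ gives (b). For (c), apply (a) and (2) with $k=y$ and $a=t^{-2}$, and then use the bound on $h$. □

Part (c) for Lebesgue measure corresponds to [5, Theorem 2.3]. All pointwise maxima below are taken over compact sets that have a closed graph in the base point. They are therefore Borel functions and admit Borel maximizers.

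## 3. Bounds of every order.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $P$ be $(N,M)$-regular on a convex body $K\subset\mathbb R^d$, and suppose that*
$$\varepsilon=\frac{CM^3N^{12}}{n^2}<1,\qquad\rho=1-\varepsilon.$$
*Then*
$$P^\rho\preceq Q\preceq P^{1/\rho}\qquad\forall\,Q\in\mathcal P_n.\tag{4}$$
*Moreover, there is a distribution $R$ on $K$ with at most $\binom{n+d}d$ atoms, determined by $K$, $N$, $M$, $n$ and the moments, such that $P^\rho\preceq R\preceq Q$ for all $Q\in\mathcal P_n$.*

We first state the two ingredients. For a smooth convex function $G$ on $\mathbb R^d$, set
$$\varphi_G(\lambda)=E^PG(\lambda\xi),\qquad\Delta_G(x,u)=G(x+u)+G(x-u)-2G(x).$$
The function $\varphi_G$ is convex and nondecreasing on $[0,\infty)$. For $x\in K$, let
$$A(x,s)=\{u:(\nabla\ell\cdot u)^2\le s^2(\ell(x)+s^2)\ \ \forall\,\ell\in\mathcal L\},\qquad\omega_G(x,s)=\max_{u\in A(x,s)}\Delta_G(x,u).$$

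**Proposition 3.1.** *If $\sigma=260MN^5s^2\le1/N$, then*
$$\int\omega_G(x,s)\,dP\le30MN\,[\varphi_G(1+\sigma)-\varphi_G(1)].$$

The maximum is inside the integral, so the direction $u$ may depend on $x$ in any way. No logarithmic factor is lost.

**Proposition 3.2.** *Let $\Theta=8192\cdot36^NM$. There is an absolute constant $C_1\ge2$ such that the following holds when $s=C_1d^2(N+\log M)/n\le1$. There are polynomials $p_1,\dots,p_S$ of degree at most $n/2$, with $S\le\binom{n+d}d$, that depend only on $K,N,M,n$. They are nonnegative on $K$, sum to one, and have $w_i=\int p_i\,dP>0$. For every $Q\in\mathcal P_n$, the triple $(X,J,Z)$ with law*
$$\Pr(X\in dx,\ J=i,\ Z\in dz)=p_i(x)p_i(z)\,P(dx)\,Q(dz)/w_i\tag{5}$$
*satisfies*
$$\Pr\big(D(X,Z)>2^ks\mid X\big)\le\Theta^{-k-1},\qquad k=0,1,2,\dots.\tag{6}$$

To connect the two propositions, define
$$\Gamma_G(y,z)=(\nabla G(y)-\nabla G(z))\cdot(y-z)\ge0,$$
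$$\Omega_G(x,s)=\max_{y,z\in B(x,s)}\Gamma_G(y,z),\qquad O_G(s)=\int\Omega_G(x,s)\,dP.$$

**Lemma 3.1.** *For all $s>0$, we have $\Omega_G(x,s)\le2\omega_G(x,7s)$ and $O_G(2s)\le(\Theta/2)\,O_G(s)$.*

*Proof.* Subtracting the tangent plane at $x$, assume $G\ge0=G(x)$. For $y,z\in B(x,s)$, convexity gives
$$\nabla G(y)\cdot(y-z)\le G(2y-z)\le\Delta_G(x,u),\qquad u=2(y-x)-(z-x).$$
By (3), $(\nabla\ell\cdot u)^2\le45s^2(\ell(x)+s^2)$, so $u\in A(x,7s)$. Exchanging $y$ and $z$ and adding proves the first claim.

Now let $y,z\in B(x,2s)$, and divide the segment between them into 64 equal parts by points $x_0,\dots,x_{64}$. Then $\Gamma_G(y,z)=64\sum_i\Gamma_G(x_i,x_{i+1})$. Each pair $(x_i,x_{i+1})$ equals $\frac1{64}(y,z)+\frac{63}{64}(c,c)$ for some $c$ on the segment. Joint convexity of $D^2$ therefore gives $D(x_i,x_{i+1})\le s/2$.

For $w\in B(x_i,s/2)$ we thus have $\Gamma_G(x_i,x_{i+1})\le\Omega_G(w,s)$. We also have $w\in B(x,5s/2)$ and $B(w,5s/2)\subset B(x_i,3s)$. Averaging over $w$ and using Lemma 2.1(c) yields
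$$\Omega_G(x,2s)\le4096\cdot36^NM\int_{B(x,5s/2)}\frac{\Omega_G(w,s)}{P(B(w,5s/2))}\,P(dw).$$
Integrate in $x$ and apply Fubini's theorem. □

*Proof of Theorem 3.1.* Take $s$ from Proposition 3.2 and put $\sigma=260MN^5(7s)^2$. Since $d\le N$ and $(N+\log M)^2\le4MN^2$, we can choose $C$ so that
$$250MN\sigma\le\varepsilon.$$
In particular, $s\le1$, $\sigma\le1/N$ and $n\ge2$.

Fix $Q\in\mathcal P_n$ and consider (5). The polynomials $p_i(x)$ and $xp_i(x)$ have the same integrals under $P$ and $Q$. Hence $X\sim P$ and $Z\sim Q$. They are conditionally independent given $J$, and
$$E[X\mid J]=E[Z\mid J]=Y:=\mu_J,\qquad\mu_i=\frac1{w_i}\int xp_i(x)\,dP.$$
Let $R=\sum_iw_i\delta_{\mu_i}$ be the law of $Y$. It is determined by the $p_i$ and the moments, and $R\preceq Q$ by Jensen's inequality.

For any smooth convex $G$, (6), Lemma 3.1 and Proposition 3.1 give
$$E\,\Gamma_G(X,Z)\le O_G(s)+\sum_{k\ge0}\Theta^{-k-1}O_G(2^{k+1}s)\le2O_G(s)\le120MN\,[\varphi_G(1+\sigma)-\varphi_G(1)].\tag{7}$$
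Let $f$ be smooth and convex, and put $F(x)=f(\rho x)$.

*Upper bound.* We have
$$EF(Z)-EF(X)\le E\,\nabla F(Z)\cdot(Z-X)=E\,\Gamma_F(X,Z)+E\,\nabla F(X)\cdot(Y-X).$$
The last term is at most $EF(Y)-EF(X)\le0$. By (7) and convexity of $\varphi_f$,
$$Ef(\rho Z)-\varphi_f(\rho)\le120MN\,[\varphi_f(\rho+\rho\sigma)-\varphi_f(\rho)]\le\frac{120MN\sigma}{\varepsilon}\,[\varphi_f(1)-\varphi_f(\rho)].$$
Thus $Ef(\rho Z)\le\varphi_f(1)$. This says $Q^\rho\preceq P$, or equivalently $Q\preceq P^{1/\rho}$.

*Lower bound.* It remains to prove $P^\rho\preceq R$. Take $Q=P$ in (5), so that $(X,Z)$ is exchangeable. Subtracting an affine function, assume $f\ge0=f(0)$. Put
$$G(x)=F\big(x/(1+\sigma)\big),\qquad b=\varphi_F'(1)=E\,X\cdot\nabla F(X).$$
Then $G\le F$, $x\cdot\nabla F(x)\ge0$, and $\varphi_G(1+\sigma)-\varphi_G(1)\le\sigma b$.

For $x\in K$ and $u\in A(x,7s)$, convexity gives
$$F(x)+\frac{\nabla F(x)\cdot(u-\sigma x)}{1+\sigma}\le G(x+u)\le G(x)+\nabla G(x)\cdot u+\omega_G(x,7s).$$
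Therefore
$$\nabla F(x)\cdot u\le\sigma\,x\cdot\nabla F(x)+(1+\sigma)\,[\nabla G(x)\cdot u+\omega_G(x,7s)].\tag{8}$$

Let $T=\max\{1,D(X,Z)^2/s^2\}$. By (6), $E[T\mid X]\le1+\sum_{k\ge0}(4/\Theta)^{k+1}\le2$. By (2) and (3), the vector $u=(X-Z)/T$ belongs to $A(X,7s)$. Insert it in (8), multiply by $T$, and take expectations. Exchangeability gives $E\,\nabla G(X)\cdot(X-Z)=\frac12E\,\Gamma_G(X,Z)$. Hence (7) and Proposition 3.1 yield
$$E\,\nabla F(X)\cdot(X-Y)=E\,\nabla F(X)\cdot(X-Z)\le2\sigma b+2(60+60)MN\sigma b\le\varepsilon b.$$
Finally, the tangent plane of $f$ at $\rho X$ gives
$$Ef(Y)\ge Ef(\rho X)+\rho^{-1}\big[\varepsilon b-E\,\nabla F(X)\cdot(X-Y)\big]\ge Ef(\rho X).\qquad\square$$

The theorem yields bounds that use the moments but not $P$ itself.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, for all $Q,Q'\in\mathcal P_n$,*
$$R\preceq Q\preceq R^{1/\rho^2}\qquad\text{and}\qquad(Q')^{\rho^2}\preceq Q\preceq(Q')^{1/\rho^2}.$$
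*If $f$ is convex and $L$-Lipschitz on $K$, and $\Sigma$ is the covariance of $P$, then both values in (1) are within $\varepsilon L\sqrt{\operatorname{tr}\Sigma}$ of $E^Pf$.*

*Proof.* Dilation preserves the convex order, so the first statements follow by chaining the comparisons in the theorem. For the last, extend $f$ to a convex function on $\mathbb R^d$ and use $P^\rho\preceq Q$ and $Q^\rho\preceq P$. On $K$ we have $|f(\rho x)-f(x)|\le\varepsilon L|x|$, and $P$ and $Q$ have the same covariance. □

The pair $R$, $R^{1/\rho^2}$ is thus an order-$n$ counterpart of the Edirisinghe and EM distributions. The inequality $R\preceq Q$ uses only Jensen's inequality. Regularity is needed to show that it is nearly sharp.

## 4. Absorbing noise by dilation.

This section proves Proposition 3.1. Archimedes' theorem implies that a uniform variable on $[-1,1]$ is one coordinate of a rotation-invariant pair. We construct such a pair for any symmetric convex body.

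The construction is suggested by the formula for the complex equilibrium measure in terms of inscribed ellipses [1, 3]. The next lemma is a smoothed linear case of the Cauchy–Weil integral formula, and we use it in the manner of Brydges–Imbrie dimensional reduction [2]. We prove it directly.

**Lemma 4.1.** *Let $z_1,\dots,z_S$ be nonzero vectors spanning $\mathbb R^N$, and let $\chi_1,\dots,\chi_S\in C^1[0,\infty)$ have compact support. For $c\in\mathbb C^N$ and $I\subset\{1,\dots,S\}$ with $|I|=N$, put*
$$\kappa_I(c)=\pi^{-N}\det(z_i:i\in I)^2\prod_{i\in I}\big(-\chi_i'(|z_i\cdot c|^2)\big)\prod_{j\notin I}\chi_j(|z_j\cdot c|^2).$$
*Then, for every $v\in\mathbb R^N$,*
$$\sum_I\int\kappa_I\,dc=\prod_j\chi_j(0),\qquad\sum_I\int c\,\sum_{i\in I}\frac{z_i\cdot v}{z_i\cdot c}\;\kappa_I\,dc=v\prod_j\chi_j(0).\tag{9}$$

*Proof.* Both sides are multilinear in the $\chi_j$. They are continuous for the norm $\sup_te^t(|\chi(t)|+|\chi'(t)|)$, because the $z_j$ span and $1/|w|$ is locally integrable on $\mathbb C$. Write $\chi(t)=xk(x)$ with $x=e^{-t}$, and approximate $k$ by polynomials in $C^1[0,1]$. This shows that it suffices to treat $\chi_j(t)=e^{-s_jt}$ with $s_j\ge1$.

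Let $H=\sum_js_jz_jz_j^T$. Then $\kappa_I$ is the density of the circular complex Gaussian with covariance $H^{-1}$, multiplied by
$$q_I=\det(z_i:i\in I)^2\prod_{i\in I}s_i\Big/\det H.$$
The Cauchy–Binet formula gives $\sum_Iq_I=1$, which is the first identity. It also gives
$$\sum_{I\ni i}q_I=s_i\,\frac{\partial\log\det H}{\partial s_i}=s_i\,z_i^TH^{-1}z_i.$$
Gaussian regression on $z_i\cdot c$ gives $E[c/(z_i\cdot c)]=H^{-1}z_i/(z_i^TH^{-1}z_i)$. The second sum in (9) is therefore $\sum_is_iH^{-1}z_iz_i^Tv=v$. □

Below, $\zeta$ denotes a fair random sign, independent of the other variables unless stated otherwise.

**Lemma 4.2.** *Let $U$ be uniform on a convex body $L=-L\subset\mathbb R^N$. Let $v:L\to\mathbb R^N$ be Borel, and suppose that the ellipse $\{u\cos t+v(u)\sin t:t\in\mathbb R\}$ lies in $L$ for each $u\in L$. Then, for every $t$,*
$$U\cos t+\frac{\zeta\,v(U)\sin t}{2N}\preceq U.$$

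*Proof.* Let $z_1,z_2,\dots$ be nonzero and dense in the polar of $L$. The hypothesis gives
$$(z_j\cdot u)^2+(z_j\cdot v(u))^2\le1\qquad(u\in L).\tag{10}$$
Set $v=0$ outside $L$. Take $S$ so large that $z_1,\dots,z_S$ span. Choose a nonincreasing $C^1$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[1+1/S,\infty)$.

For each $u$, form $\kappa_I(u,c)\ge0$ from the functions $\chi_j(\cdot)=\chi((z_j\cdot u)^2+\cdot)$. Let $(U_S,c,I)$ have density proportional to $\kappa_I(u,c)$. By (9), the density of $U_S$ is proportional to $\prod_{j\le S}\chi((z_j\cdot u)^2)$. These products have uniformly bounded supports and tend pointwise to the indicator of $L$. Hence $U_S\to U$ in total variation.

The joint density depends on $(u,\operatorname{Re}c)$ only through the quantities $(z_j\cdot u)^2+(z_j\cdot\operatorname{Re}c)^2$. It is therefore invariant under rotations of this pair, and
$$U_S\cos t+\operatorname{Re}c\,\sin t\quad\text{has the law of }U_S.\tag{11}$$

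Put
$$\Xi=\frac1N\sum_{i\in I}\frac{z_i\cdot v(U_S)}{z_i\cdot c}.$$
Where $\kappa_I>0$, each $i\in I$ satisfies $(z_i\cdot u)^2+|z_i\cdot c|^2>1$. Thus (10) gives $|\Xi|\le1$. Choose a sign $\zeta$ with conditional mean $\operatorname{Re}\Xi$ given $(U_S,c,I)$.

Given $U_S$, the law of $(c,I)$ is invariant under $c\mapsto e^{i\theta}c$. So the conditional means of $\Xi$, $c$ and $c\overline\Xi$ vanish, and in particular $\zeta$ is fair and independent of $U_S$. By (9), $E[c\,\Xi\mid U_S]=v(U_S)/N$. It follows that
$$E[\operatorname{Re}c\mid U_S,\zeta]=\zeta\,v(U_S)/(2N).$$
Apply Jensen's inequality to (11), conditioning on $(U_S,\zeta)$, and let $S\to\infty$. □

We remove the symmetry assumption by using two independent samples.

**Lemma 4.3.** *Let $X\sim P_0$, and let $v:K\to\mathbb R^d$ be Borel with*
$$(\nabla\ell\cdot v(x))^2\le\ell(x)\ell(m)\qquad\forall\,\ell\in\mathcal L.\tag{12}$$
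*Then $X+s\zeta v(X)\preceq m+(1+64N^4s^2)(X-m)$ for every $s>0$.*

*Proof.* In this proof, translate so that $m=0$. By homogeneity, (12) holds for all affine $\ell\ge0$ on $K$. Let $\alpha=N-d$, and let $\widehat K$ be the closure of $\{(x,y)\in K\times\mathbb R^\alpha:|y|\le g(x)\}$, with $\widehat K=K$ if $\alpha=0$. This convex body has centroid $0$, and its uniform distribution has marginal $P_0$.

Let $W=(X,Y)$ and $W'$ be independent and uniform on $\widehat K$. Put
$$\theta=1-|Y|/g(X),\qquad\theta'=1-\inf\{\lambda>0:W'\in\lambda\widehat K\},$$
with $\theta=1$ if $\alpha=0$. The variables $X,\theta,\theta'$ are independent. We have $\Pr(\theta'\ge a)=(1-a)^N$ and $\Pr(\theta\ge a)=(1-a)^\alpha$ for $0\le a<1$. Taking $a=1/(2N)$ shows that $E\sqrt\theta$ and $E\sqrt{\theta'}$ are at least $(8N)^{-1/2}$.

Let $V=\sqrt{\theta\theta'}\,(v(X),0)$. If $\ell$ is affine and nonnegative on $\widehat K$, then $\ell(W)\ge\theta\ell(X,0)$ and $\ell(W')\ge\theta'\ell(0)$. With $\overline W=(W+W')/2$ and $U=(W-W')/2$, (12) therefore gives
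$$(\nabla\ell\cdot V)^2\le\ell(W)\ell(W')=\ell(\overline W)^2-(\nabla\ell\cdot U)^2.$$
Thus $\overline W\pm(U\cos t+V\sin t)\in\widehat K$ for all $t$.

Given $\overline W$, the vector $U$ is uniform on the symmetric body $(\widehat K-\overline W)\cap(\overline W-\widehat K)$, and $V$ is a function of $U$. Applying Lemma 4.2 conditionally, with $a=\cos^2(t/2)$, we obtain
$$aW+(1-a)W'+\frac{\zeta V\sin t}{2N}\preceq W.$$
Project onto $\mathbb R^d$ and take conditional expectations given $(X,\zeta)$. This gives
$$aX+\gamma\zeta v(X)\sin t\preceq X,\qquad\gamma=\frac{E\sqrt{\theta\theta'}}{2N}\ge\frac1{16N^2}.$$
By convexity we may reduce $\gamma$ to $1/(16N^2)$. Choose $\tan(t/2)=8N^2s$. Then $a^{-1}=1+64N^4s^2$ and $\gamma\sin t=as$, and dividing by $a$ finishes the proof. □

*Proof of Proposition 3.1.* Neither side changes when an affine function is added to $G$, so assume $G\ge0=G(0)$. Put $\beta=(N+1)s^2\le1/N$, and define
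$$\tilde x=\frac{x+\beta m}{1+\beta},\qquad\widetilde G(y)=G(m+(1+\beta)(y-m)).$$
If $u\in A(x,s)$ and $\tilde u=u/(1+\beta)$, then Lemma 2.1(b) gives
$$(\nabla\ell\cdot\tilde u)^2\le s^2\ell(\tilde x)\le\beta\,\ell(m)\ell(\tilde x).$$
Also $\Delta_G(x,u)=\Delta_{\widetilde G}(\tilde x,\tilde u)$. Hence $\omega_G(x,s)\le w(\tilde x)$, where $w(y)\ge0$ is the maximum of $\Delta_{\widetilde G}(y,\sqrt\beta\,v)$ over vectors $v$ satisfying (12) at $y$.

By Lemma 2.1(a), $E_0w(\widetilde X)\le(1+\beta)^NE_0w(X)\le e\,E_0w(X)$. Apply Lemma 4.3 to a Borel maximizer. Note that $(1+\beta)(1+64N^4\beta)\le1+\tau$, where $\tau=260N^5s^2=\sigma/M$. Since $E_0G(m+\lambda(X-m))$ is nondecreasing in $\lambda\ge0$, we get
$$E_0\,\omega_G(X,s)\le2e\,\big[E_0G(m+(1+\tau)(X-m))-E_0G(X)\big].\tag{13}$$

It remains to move the center from $m$ to $0$. Since $P\ge P_0/M$ and $P$ has mean zero, $-m=(M-1)k$ for some $k\in K$. Therefore
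$$m+(1+\tau)(X-m)=(1+\sigma)(aX+(1-a)k),\qquad a=\frac{1+\tau}{1+\sigma}\ge\frac1{1+\sigma}.$$
Let $\psi(\lambda)=E_0G(\lambda X)$. By Lemma 2.1(a), the bracket in (13) is at most $(1+\sigma)^N\psi(1+\sigma)-\psi(1)$. Now $(1+\sigma)^N\le e$ and $(1+\sigma)^N-1\le eN\sigma$. Convexity and $\psi(0)=0$ give $\sigma\psi(1)\le\psi(1+\sigma)-\psi(1)$. Thus
$$E_0\,\omega_G(X,s)\le2e^2(N+1)\,E_0\big[G((1+\sigma)X)-G(X)\big].$$
Both integrands are nonnegative, so replacing $P_0$ by $P$ on both sides costs a factor of at most $M$. Finally, $2e^2(N+1)\le30N$. □

## 5. Coupling by a polynomial partition.

This section proves Proposition 3.2. Call a finite family of polynomials that are nonnegative on $K$ and sum to one an *experiment*. We regard its members as the probabilities of the outcomes when the unknown point is $x$. Experiments can be run in succession, each chosen in light of earlier outcomes, and their degrees then add. Merging outcomes does not raise the degree.

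The first lemma is the polynomial content of amplitude estimation [23].

**Lemma 5.1.** *For $\ell\in\mathcal L$, $0<\eta\le1$ and an odd integer $b\ge1$, there is an experiment of degree at most $10b/\eta$ that estimates $\sqrt{\ell(x)}$ to within $\eta$, except with probability $e^{-b/8}$.*

*Proof.* Let $q=\lceil10/\eta\rceil$ and $\theta_j=2\pi j/q$ for $0\le j<q$. The Fejér kernel $\Phi(\theta)=\sin^2(q\theta/2)/(q^2\sin^2(\theta/2))$ satisfies $\sum_j\Phi(\theta-\theta_j)=1$. Write $\ell(x)=\sin^2(\theta/2)$, and report $|\sin(\theta_j/2)|$ with probability
$$\tfrac12\big[\Phi(\theta-\theta_j)+\Phi(-\theta-\theta_j)\big].$$
This is an even trigonometric polynomial of degree at most $q-1$, and hence a polynomial of degree at most $q-1$ in $\ell(x)$.

An error exceeding $\eta$ requires $\theta_j$ to be at circular distance more than $2\eta$ from both $\theta$ and $-\theta$. At distance $\delta$ from $0$ we have $\Phi\le\pi^2/(q\delta)^2$. Summing over the grid bounds the probability of such an error by
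$$\frac{\pi^2}{2(q\eta)^2}+\frac{\pi}{2q\eta}<\frac14.$$
Take the median of $b$ repetitions and apply Hoeffding's inequality. □

**Lemma 5.2.** *For $y\in K$, $0<s\le2$ and odd $b\ge1$, there is an experiment of degree at most $400d^2b/s$ whose outcome $y'$ always lies in $B(y,s)$. If $x\in B(y,s)$, then $D(x,y')\le s/2$ except with probability $de^{-b/8}$.*

*Proof.* Let $a(\ell)=s(\sqrt{\ell(y)}+s)$. As in the construction of an Auerbach basis, choose $\ell_1,\dots,\ell_d\in\mathcal L$ to maximize $|\det(\nabla\ell_i/a(\ell_i))|$. By Cramer's rule, every $\nabla\ell/a(\ell)$ with $\ell\in\mathcal L$ is a combination of these $d$ vectors with coefficients in $[-1,1]$.

Estimate each $\sqrt{\ell_i(x)}$ by Lemma 5.1 with $\eta=s/(40d)$. Let $y'$ be a point of $B(y,s)$ consistent with all $d$ estimates to within $\eta$. If there is none, let $y'=y$.

Suppose that $x\in B(y,s)$ and that all the estimates are accurate. Then a consistent point exists, and
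$$|\ell_i(y')-\ell_i(x)|\le2\eta\cdot2\big(\sqrt{\ell_i(y)}+s\big)=a(\ell_i)/(10d).$$
Consequently, for every $\ell\in\mathcal L$,
$$|\ell(y')-\ell(x)|\le a(\ell)/10\le s\big(\sqrt{\ell(x)}+2s\big)/10.$$
If $|\sqrt{\ell(y')}-\sqrt{\ell(x)}|$ exceeded $s/2$, the left side would exceed $\frac s2\max\{\frac s2,\sqrt{\ell(x)}\}$. That quantity is at least the right side, a contradiction. □

**Lemma 5.3.** *Let $0<r\le1$ and $\Lambda\ge4$. There are points $y_1,\dots,y_S\in K$ and an experiment $p_1,\dots,p_S$ of degree at most $C_2d^2\log(d\Lambda)/r$, with $C_2$ absolute, such that $p_i\ge3/4$ on $B(y_i,r)$ and*
$$\sum_{i:\,D(x,y_i)>5\cdot2^kr}p_i(x)\le\Lambda^{-k-1}\qquad(x\in K,\ k=0,1,\dots).\tag{14}$$

*Proof.* Let $j_0$ be the least integer with $2^{j_0}r/3\ge1$. Start from any point of $K$. For $j=j_0,\dots,1$, update the current point by Lemma 5.2, with $s=2^jr/3$ and the least odd $b_j$ such that $de^{-b_j/8}\le\Lambda^{-j}/2$. Since $b_j\le8j\log(2d\Lambda)+2$ and $\sum_jj2^{-j}<\infty$, the total degree is as claimed.

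If all steps with $j>k$ succeed, the current point is within $2^kr/3$ of $x$. The remaining steps move it by at most $2^{k+1}r/3$. So the final point $y$ satisfies
$$\Pr(D(x,y)>2^kr)\le\Lambda^{-k-1}.$$

Let $\{y_i\}$ be a maximal set with pairwise distances greater than $4r$; it is finite by compactness. Replace $y$ by a nearest $y_i$. This moves it by at most $4r$ and gives (14). If $D(x,y_i)\le r$ and $D(x,y)\le r$, then $y_i$ is the unique nearest point. Hence $p_i\ge1-1/\Lambda$ on $B(y_i,r)$. □

*Proof of Proposition 3.2.* Apply Lemma 5.3 with $r=s/20$ and $\Lambda=16M\cdot100^N\Theta$. Since $\log(d\Lambda)=O(N+\log M)$, a suitable $C_1$ makes the degree at most $n/2$. The matrix $(p_i(y_j))$ is strictly diagonally dominant, so the $p_i$ are linearly independent and $S\le\binom{n+d}d$. Also $w_i\ge P(B(y_i,r))/2>0$.

Write $r_k=5\cdot2^kr$. Summing over dyadic shells, by (14) and Lemma 2.1(c),
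$$\int_{D(x,y_i)>r_k}p_i\,dP\le\sum_{j\ge k}\Lambda^{-j-1}M(10\cdot2^j)^{2N}\,2w_i\le\tfrac14w_i\Theta^{-k-1}.\tag{15}$$

We transfer this estimate to $Q$ by running the experiment twice. Let $\mathcal J=\{j:D(y_j,y_i)>2r_k\}$. If $D(z,y_i)>3r_k$, then every $y_j$ within $5r$ of $z$ has $j\in\mathcal J$. So (14) gives $\sum_{j\in\mathcal J}p_j(z)\ge1/2$. The products $p_ip_j$ have degree at most $n$, and therefore
$$\int_{D(z,y_i)>3r_k}p_i\,dQ\le2\int p_i\sum_{j\in\mathcal J}p_j\,dQ=2\int p_i\sum_{j\in\mathcal J}p_j\,dP.$$
Where $D(x,y_i)\le r_k$, the inner sum is at most $\Lambda^{-k-1}$ by (14). Elsewhere we use (15). The last expression is thus at most
$$2w_i\Lambda^{-k-1}+\tfrac12w_i\Theta^{-k-1}\le\tfrac34w_i\Theta^{-k-1}.$$

Under (5), this says $\Pr(D(Z,y_J)>3r_k\mid X,J)\le\frac34\Theta^{-k-1}$. By (14), $\Pr(D(X,y_J)>r_k\mid X)\le\Lambda^{-k-1}$. Since $4r_k=2^ks$, the triangle inequality gives (6). □

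## 6. Optimality and stochastic programs.

The order $n^{-2}$ cannot be improved for any regular $P$. Nor can any other way of choosing scenarios improve the corresponding order in the number of atoms. The proof is the usual volume bound from quantization theory.

**Proposition 6.1.** *Let $P$ have compact support, a density with finite supremum $p^*$, and covariance $\Sigma$. Put $L_P=(p^*)^{1/d}(\det\Sigma)^{1/(2d)}$. If $Q$ has at most $S$ atoms and $P^\rho\preceq Q\preceq P^{1/\rho}$ with $0<\rho\le1$, then*
$$1-\rho\ge\frac{S^{-2/d}}{64\pi e\,L_P^2}.$$
*In particular, (4) requires $1-\rho\ge c\,L_P^{-2}d^2/(n+d)^2$, with $c>0$ absolute.*

*Proof.* After an affine map, $P$ has mean zero and identity covariance. Let $V$ be the support of $Q^\rho$. The function
$$f(x)=\max_{v\in V}(2v\cdot x-|v|^2)=|x|^2-\operatorname{dist}(x,V)^2$$
is convex. The two comparisons give $E^Pf\ge\rho^2E^Q|\xi|^2\ge\rho^4d$. Hence $E^P\operatorname{dist}(\xi,V)^2\le4(1-\rho)d$.

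A Euclidean ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$. For $t^2=d/(8\pi eL_P^2S^{2/d})$, the balls of radius $t$ about the points of $V$ therefore carry at most half the mass of $P$. This proves the first claim. By Tchakaloff's theorem [24], $\mathcal P_n$ contains a distribution with at most $\binom{n+d}d\le(e(n+d)/d)^d$ atoms, which gives the second. □

When $M=1$, $P$ is log-concave, and $L_P$ is bounded by an absolute constant by the theorem of Klartag and Lehec [18]. Some growth of the constant with the dimension is therefore unavoidable.

Some regularity is also necessary. Fix $n$, and let $P=(1-\theta)\delta_0+\theta U$ with $U$ uniform on $[-1,1]$. The moments of $U$ are interior to the moment space. So, for a small $c_n>0$ and $t^2=c_n\theta$, the class $\mathcal P_n$ contains a distribution
$$Q=\tfrac12(1-\theta)(\delta_t+\delta_{-t})+\theta U'$$
with $U'$ a distribution on $[-1,1]$. Testing $f(x)=|x|$ in (4) forces $\rho=O(\sqrt\theta)$ as $\theta\to0$.

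Now consider the stochastic program
$$w(P)=\inf_{x\in\mathcal X}\ cx+E^Pf(x,\xi),$$
where each $f(x,\cdot)$ is convex and lower semicontinuous with values in $(-\infty,\infty]$. This includes two-stage linear programs with fixed recourse and fixed costs, a second stage that is bounded below, and a technology matrix and right-hand side that are affine in $\xi$.

**Corollary 6.1.** *Under the hypotheses of Theorem 3.1, every $Q\in\mathcal P_n$ satisfies*
$$w(Q^\rho)\le w(P)\le w(Q^{1/\rho}).$$
*Any optimal decision for $Q^{1/\rho}$ has true cost at most $w(Q^{1/\rho})$. Suppose also that $w(P)$ is finite and that each $f(x,\cdot)$ is $L$-Lipschitz on the dilation of $K$ by $1/\rho$ about the mean. Then the two bounds differ by at most $(\rho^{-1}-\rho)L\sqrt{\operatorname{tr}\Sigma}$.*

*Proof.* By (4), $Q^\rho\preceq P\preceq Q^{1/\rho}$. Apply this for each $x$, and estimate the gap as in Corollary 3.1. □

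The upper bound evaluates $f$ slightly outside $K$, so it is useful when the recourse problem remains feasible there.

The constant in Theorem 3.1 is far too large for numerical use. In the following special case a classical kernel, familiar from covering bounds for designs [12], gives the exact factor.

**Example 6.1.** Let $P$ be uniform on $[-1,1]^d$. Let $Q$ be a distribution on the cube that matches all moments of degree at most $2k-1$ in each variable, where $k\ge2$. Let $\rho$ be the largest zero of the Legendre polynomial $L_k$. Normalize $q(t)\propto(L_k(t)/(t-\rho))^2$ to be a density relative to the uniform law on $[-1,1]$. By orthogonality, its mean is $\rho$.

Give two points $A,B$ of the unit sphere in $\mathbb R^3$ the joint density $q(A\cdot B)$ relative to independent uniform points. Their third coordinates are uniform, and each has conditional mean $\rho$ times the other. The joint density $\kappa(x,y)$ of these coordinates is a polynomial of degree at most $2k-2$ in each variable.

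It follows that $\prod_i\kappa(x_i,y_i)\,Q(dx)P(dy)$ couples $Q$ and $P$ with the same two conditional-mean relations. Jensen's inequality gives $P^\rho\preceq Q\preceq P^{1/\rho}$. The product Gauss rule is supported in $[-\rho,\rho]^d$, so no larger factor works. For $k=5$ and $k=10$, the factors are about $0.906$ and $0.974$, in every dimension.

## 7. Summary.

For a regular density on a convex body, the moments up to degree $n$ determine the distribution in the convex order up to a dilation by $1\pm O(n^{-2})$, and this order is optimal. Every moment-matching scenario set on the body therefore yields lower and upper bounds that hold simultaneously for all convex integrands and all first-stage decisions. Taking $n$ of order $\varepsilon^{-1/2}$ gives a dilation factor $1-\varepsilon$ with $O(\varepsilon^{-d/2})$ scenarios for fixed $P$, which is again optimal. This parallels the approximation of convex bodies by polytopes [16].

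Two questions remain open. For uniform distributions and large $n$, our estimates place the best value of $n^2(1-\rho)$ between orders $d^2$ and $d^{12}$, and we have not determined the right power. We also have no efficient algorithm for the polynomials that define $R$. Corollary 6.1 avoids them, since it accepts any member of $\mathcal P_n$.
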